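# Manifold Reconstruction from Non-Uniform Point Samples in $O(n\log n)$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a compact smooth $k$-manifold without boundary in $\mathbb R^d$ can be triangulated from any noise-free sample that is sufficiently dense relative to the local feature size, provided $k$ is known. No sparsity or uniformity is assumed. The output is a weighted restricted Delaunay triangulation of a subsample, ambient isotopic to the manifold and close to it in distance and in tangent direction. The algorithm is deterministic and takes $O(n\log n)$ time on a real RAM, for fixed $d$.

If bounds on the curvature and on the number of nearby sheets are also given, the algorithm handles immersed manifolds without self-tangency, and samples far sparser than the local feature size. For sheets of curvature at most $1/R$ at distance $g\le R$ from each other, a spacing of order $\sqrt{gR}$ suffices, and this order is optimal.

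## 1 Introduction

Points obtained by measurement or simulation are rarely spread evenly. A reconstruction algorithm must ask for enough points everywhere, but it should not be harmed by extra ones. The usual way to express this is the $\varepsilon$-sample of Amenta and Bern [3]: every point $x$ of the manifold $M$ has a sample point within $\varepsilon f(x)$, where the local feature size $f(x)$ is the distance to the medial axis. For surfaces in $\mathbb R^3$ this condition suffices; see [20, 21] for recent values of $\varepsilon$. Funke and Ramos [17] reconstruct a surface from such a sample in $O(n\log n)$ time.

In arbitrary dimension, the first homeomorphic reconstruction is due to Cheng, Dey and Ramos [12]. Their algorithm takes $O(n\log n)$ time but needs an $(\varepsilon,\delta)$-sample: distinct samples $p,q$ must also satisfy $\|p-q\|\ge\delta f(p)$, with $\varepsilon/\delta$ bounded. They suggest that the result might extend to plain $\varepsilon$-samples when $k$ is known, and leave this open. They also set aside manifolds that intersect themselves.

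Boissonnat and Ghosh [8] made the running time linear in $d$ and quadratic in $n$, again for $(\varepsilon,\delta)$-samples. Other methods [2, 5, 9, 16] work at a global scale below the reach $\min f$. A sample can be thinned to such a scale, but a sample that adapts to $f$ may not be dense at any such scale. Dey, Dong and Wang [13] thin an arbitrary $\varepsilon$-sample without being told a scale. They recover the homology of $M$, though not a triangulation.

We remove the sparsity condition and keep the running time of [12].

**THEOREM 1.1.** *For every $k$ there is $\varepsilon_0>0$ with the following property. Let $S$ be an $n$-point $\varepsilon$-sample, $\varepsilon\le\varepsilon_0$, of a compact smooth $k$-manifold $M\subset\mathbb R^d$ without boundary. From $S$ and $k$ alone one can compute, in $O(n\log n)$ time for fixed $d$, a weighted subset $\widehat V$ of $S$ and its restricted Delaunay triangulation $\operatorname{Del}_M\widehat V$, which is ambient isotopic to $M$. The isotopy moves each $x\in M$ by $O(\varepsilon^2)f(x)$, and the $k$-simplices containing the image of $x$ make an angle $O(\varepsilon)$ with the tangent space at $x$.*

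This is a special case of a theorem that also weakens the density condition. We replace $f$ by a *feature function* $F$ of type $(m,R)$, defined in Section 2. Roughly, within distance $F$ of any point the manifold has at most $m$ sheets, their curvature is at most $1/\lambda$ with $\lambda=\max\{F,R\}$, and any two are separated by a distance of order $F^2/\lambda$ or an angle of order $F/\lambda$. We call $F$ *strict* if they are always separated by distance.

**THEOREM 1.2.** *For all $k,m\ge1$ and $\beta\in(0,1]$ there is $\varepsilon_0>0$ with the following property. Let $\varphi:N\to\mathbb R^d$ be a smooth immersion of a compact $k$-manifold without boundary, with a feature function $F$ of type $(m,R)$. Let $S$ be an $n$-point $\varepsilon$-sample for $F$, with $\varepsilon\le\varepsilon_0$. From $S,k,m,\beta,R$ one can compute, in $O(n\log n)$ time for fixed $d,m,\beta$, a subset $V\subseteq S$, weights on it, and the complex $K=\operatorname{Del}_N\widehat V$. Let $\psi:|K|\to\mathbb R^d$ be the map that fixes the vertices and is linear on simplices. Then:*

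*(i) $K$ is a combinatorial $k$-manifold, and there is a homeomorphism $\chi:N\to|K|$.*

*(ii) $\|\psi(\chi(x))-\varphi(x)\|=O(\varepsilon^2F(x)^2/\lambda(x))$, and every $k$-simplex containing $\chi(x)$ makes an angle $O(\varepsilon F(x)/\lambda(x))$ with the tangent space at $x$.*

*(iii) The linear homotopy from $\varphi$ to $\psi\circ\chi$ consists of locally injective maps. If $F$ is strict, it extends to an ambient isotopy.*

*(iv) If $F$ is strict and all distinct samples $p,q$ have intrinsic distance at least $\beta\varepsilon F(p)$, then $V=S$.*

The algorithm knows neither $F$ nor $\varepsilon$. The threshold $\varepsilon_0$ and the constants in (ii) do not depend on $d$. For $(\varepsilon,\delta)$-samples, where $k$ can be detected [14], part (iv) gives back the theorem of [12] with every sample as a vertex. A constant feature function gives the following.

**COROLLARY 1.3.** *Let $\varphi$ have curvature at most $1/R$, and let $0<g\le R$. Call two points of $N$ remote if their intrinsic distance is at least $R$. Suppose that remote points have images at least $g$ apart or tangent spaces at an angle of at least $\sqrt{g/R}$. Suppose also that no ball of radius $\sqrt{gR}$ contains the images of $m+1$ pairwise remote points. Then Theorem 1.2 applies with $F\equiv\sqrt{gR}$. This function is strict if remote points are always at least $g$ apart.*

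By compactness, every immersion without self-tangency satisfies these hypotheses for some $R,g,m$. For two concentric spheres of radii $2$ and $2+g$, a condition based on $f$ needs $\Omega(g^{-k})$ points, whereas $O(g^{-k/2})$ suffice here. Section 13 shows that the square root is optimal, that $R$ must be given, and that $\varepsilon_0$ must depend on $m$.

Several ingredients have precedents.

- Thinning to a slowly varying scale comes from [17], and removing slivers by weights from [11, 12].
- Computing stars in tangent flats is the method of [8]. Their agreement rests on the idea of protection in [7], and our homeomorphism proof is close in spirit to [5].
- Thin slabs were used to separate randomly sampled manifolds by Arias-Castro, Chen and Lerman [4] and, for immersions, by Aamari and Berenfeld [1]. Tinarrage [22] recovers the homology of an immersed manifold from a sampling measure. These three works do not produce triangulations.
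- Greengard and Stucchio [18] found the square-root law for plane curves whose tangents are given.

The main new step is to find a scale at which every sheet is well sampled. The sample can look dense at a scale that is much too small, and a dense sheet can hide a sparse one. We obtain the scale as the least solution of two propagation rules on a quadtree. The local tests ignore the most populous nearby cell, which keeps their total cost at $O(n\log n)$ whatever the spread of the sample.

The result is theoretical. The constants are very large, the sample must be noise-free, and samples may be discarded when (iv) does not apply.

**Contents.** Section 2 gives the definitions and Section 3 the algorithm. Sections 4–7 show that the computed scale reveals every sheet. Sections 8 and 9 treat the vertices and their weights, and Sections 10 and 11 complete the proof of Theorem 1.2. Section 12 derives Theorem 1.1 and Corollary 1.3. Section 13 gives the lower bounds.

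## 2 Definitions and Preliminaries

**Sampled Manifold.** Let $N$ be a compact smooth $k$-manifold without boundary, possibly disconnected. Let $\varphi:N\to\mathbb R^d$ be a smooth immersion, and write $M=\varphi(N)$ and $\bar x=\varphi(x)$. The distance in the induced metric is $\ell(x,y)$; it is infinite between components. The tangent flat $T_x$ passes through $\bar x$. The *curvature* at $x$ is the largest length of $\mathrm{II}_x(e,e)$ over unit tangent vectors $e$. By polarization it also bounds $\mathrm{II}_x(e,e')$ for unit vectors $e,e'$.

Balls $B(a,r)$ are closed and Euclidean. The angle $\angle(L,L')$ between two $k$-flats is measured by the sine of their largest principal angle. This equals the operator norm of the difference of the orthogonal projections onto their directions.

**Feature Functions.** Let $m\ge1$ and $R\ge0$. Let $F:M\to(0,\infty)$ be $\frac1{10}$-Lipschitz, put $\lambda=\max\{F,R\}$, and write $F(x)$ for $F(\bar x)$. We call $F$ a *feature function of type $(m,R)$* if the following hold.

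- (F1) The curvature at each $x$ is at most $1/\lambda(x)$.
- (F2) If $\ell(x,y)\ge F(x)$, then $\dfrac{\|\bar x-\bar y\|}{F(x)}+\angle(T_x,T_y)\ge\dfrac{F(x)}{2\lambda(x)}$.
- (F3) For each $a\in M$, among any $m+1$ points of $\varphi^{-1}(B(a,F(a)/4))$, two have intrinsic distance less than $F(a)$.

It is *strict* if (F2) holds without the angle term. The choice $R=0$ means that no curvature bound is supplied.

**Sampling.** A finite set $S\subset M$ is an *$\varepsilon$-sample for $F$* if every $x\in N$ has a point $y$ with $\bar y\in S$ and $\ell(x,y)\le\varepsilon F(x)$. The preimages of the samples are not part of the input.

**Weighted Delaunay.** A point $u$ with weight (squared radius) $w_u$ has *power* $\pi_u(z)=\|z-u\|^2-w_u$. Suppose finitely many weighted points have distinct projections onto a $k$-flat $L$. Their powers, restricted to $L$, define a power diagram in $L$. For each $z\in L$, take the convex hull of the projections of the points of least power at $z$. These hulls form the dual polyhedral subdivision [6]. If the power cell of $u$ is bounded and has nonempty interior, then $u$ projects to an interior vertex of the subdivision, and the $k$-faces at $u$ correspond to the vertices of its cell.

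**Restricted Delaunay.** Let $\widehat V$ be a set of weighted samples, each with a single preimage, with which we identify it. A subset $\sigma$ belongs to $\operatorname{Del}_N\widehat V$ if, for some $x\in N$, all its points minimize $\pi_u(\bar x)$ among the $u\in V$ with $\ell(u,x)<F(x)$. Without this last restriction we get the usual complex $\operatorname{Del}_M\widehat V$.

**Model of Computation.** We use a real RAM with the floor, logarithm and bit operations customary for quadtrees, in which a semi-algebraic problem of constant size takes constant time. For fixed $d$ we use two standard facts [10; 19, Chapters 2–3].

- A compressed quadtree on $O(n)$ points and prescribed dyadic cubes has $O(n)$ nodes and is built in $O(n\log n)$ time. A *cell query*, which returns the highest node inside a given dyadic cube, takes $O(\log n)$ time.
- In $O(n\log n)$ time one can find $O(n)$ pairs $(p',q')$ of samples such that every pair $(p,q)$ of distinct samples satisfies $\|p-p'\|,\|q-q'\|\le\|p'-q'\|/4$ for one of them.

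**LEMMA 1.** *Let a geodesic of length $\ell\le2F(x)$ leave $x$ in the unit direction $e$ and end at $y$.*

*(i) $\|\bar x-\bar y\|\ge3\ell/4$.*

*(ii) $\|\bar y-\bar x-\ell e\|\le\ell^2/\lambda(x)$ and $\angle(T_x,T_y)\le2\ell/\lambda(x)$.*

*(iii) Suppose $\ell\le F(x)$ and $\bar x+\nu=\bar y+\nu'$, where $\nu\perp T_x$, $\nu'\perp T_y$, $\|\nu\|\le\lambda(x)/4$ and $\|\nu'\|\le\lambda(y)/4$. Then $x=y$.*

*Proof.* Along the geodesic $\lambda\ge0.8\lambda(x)$. So its acceleration and the rate of change of the tangent projection are at most $c=1.25/\lambda(x)$, which gives (ii). Projecting the velocity onto the velocity at the midpoint gives $\|\bar x-\bar y\|\ge(2/c)\sin(c\ell/2)$. Since $c\ell/2\le1.25$, this gives (i). For (iii), apply (ii) from both ends:
$$\tfrac9{16}\ell^2\le\|\bar x-\bar y\|^2=\nu\cdot(\bar y-\bar x)+\nu'\cdot(\bar x-\bar y)\le\tfrac12\ell^2 .$$
Hence $\ell=0$. ∎

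In particular, $\varphi$ is an embedding when $F$ is strict.

## 3 Algorithm

The constants are fixed in the following order, and none depends on $d$.

- $C_0\ge1$ is the absolute constant of Lemma 2, and $\gamma=10^{-4}$.
- $\eta$ is a power of two, sufficiently small in terms of $k$ and $m$.
- $A=400C_0/\eta$, $\ \kappa=4/\eta$, $\ b=\min\{\gamma,\beta\eta/32\}$ and $J=\lceil(2\eta)^{-k}/(2m)\rceil$.
- $\mu$ is sufficiently small in terms of $k$ and $b$.
- $\tau$ is sufficiently small in terms of all the above. Finally $\varepsilon_0$ is sufficiently small in terms of these and $\tau$.

We use inequalities implied by this order, such as $A\tau\le\eta$, without comment. In geometric estimates, $O(\cdot)$ hides only constants fixed before $\tau$. The angle and distance tolerances at scale $r$ are
$$\alpha(r)=\min\{\tau,\,r/R\},\qquad t(r)=r\,\alpha(r),$$
with $r/0=\infty$. Both are nondecreasing, and $\alpha(2r)\le2\alpha(r)$. We write $\alpha$ and $t$ when $r$ is clear.

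The algorithm has five steps.

1. Build a compressed quadtree, and fit $k$-flats to the samples around each node.
2. Use the outcome to give each sample $p$ a scale $\rho(p)$.
3. Select the vertex set $V$.
4. Assign weights to $V$.
5. Compute the star of each vertex in its fitted flat, and output the union.

**Quadtree.** Translate $S$ into the positive orthant and fix a power of two $D\ge\sqrt d$. For a power of two $r$, a *cell of scale $r$* is a half-open dyadic cube of side $\eta r/D$ that contains a sample. Its diameter is at most $\eta r$. One of its samples is chosen as its *anchor*. We build a compressed quadtree whose leaves are the samples and whose other nodes are cells, with the following property.

- (T) A cell of scale $r$ is a node if it contains a sample $p$ with $r/4\le\|p-q\|\le4r$ for some sample $q$.

Each pair $(p',q')$ from Section 2 accounts for $O(1)$ such cells, so the tree has $O(n)$ nodes.

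**Surveys.** The *survey* of a non-leaf node with anchor $a$ and scale $r$ is the following computation. Among the cells of scale $r$ that meet $B(a,12r)$, let $Q^*$ be one with the most samples, and let $a^*$ be its anchor. Let $X$ be the set of samples in those cells of scale $r$ that meet $B(a,10r)$ and miss $B(a^*,2\eta r)$. Thus
$$S\cap B(a,10r)\setminus B(a^*,3\eta r)\ \subseteq\ X\ \subseteq\ B(a,11r).$$

The *slab* of a $k$-flat is the set of points within $At$ of it. Start with $U=X$ and repeat the following at most $m$ times. Take a maximal $\eta r$-separated subset $Y$ of $U$. If some $k$-flat is within $C_0t$ of at least $J$ points of $Y$, *list* one such flat and delete its slab from $U$. Otherwise stop.

The survey is *successful* if:

- (a) the slabs of the listed flats cover $a$ and $X\cap B(a,5r)$; and
- (b) for each listed $L$, every point of $L\cap B(a,5r)$ is within $12\eta r$ of $Z_L$, a chosen maximal $\eta r$-separated subset of the part of $X$ in the slab of $L$.

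Samples near $a^*$ escape test (a), so we also pass queues up the tree. The queue of a leaf holds its sample. Any other node starts with the concatenation of its children's queues. If its survey is successful, it removes samples from the front for as long as the front sample lies in a listed slab. These samples are *settled* at that node. A node *passes* if its survey is successful and its queue ends empty.

**Scales.** The *dead* nodes form the smallest set that contains the leaves and obeys two rules.

- (D1) A node that does not pass and has a dead child is dead.
- (D2) If a non-leaf node with anchor $a$ and scale $r$ is dead, so is every node contained in a cell of scale $r/2$ that meets $B(a,200r)$.

Let $Q(p)$ be the lowest ancestor of $p$ that is not dead, and let $\rho(p)$ be its scale. The nodes $Q(p)$ are the *frontier nodes*.

**Vertices.** A sample $p$ is *usable* if it lies in the slab of exactly one flat listed at $Q(p)$. Call this flat $L_p$. Lemma 10 gives a constant-time test of whether two nearby usable samples lie on the same sheet. Scan the usable samples, and put $p$ in $V$ unless some $u\in V$ on the same sheet has $\|p-u\|<b\max\{\rho(p),\rho(u)\}$. For $v\in V$, let $V_v$ be the set of vertices on the sheet of $v$ within distance $\rho(v)$ of $v$.

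**Weights and Stars.** The weights are chosen one at a time, as in Section 9. For each $v$, compute the dual subdivision of $V_v$ in $L_v$ and keep its $k$-faces at $v$. The output $K$ consists of the vertex sets of these faces and their subsets.

**Running Time.** A survey uses $O(1)$ cell queries, $O(1)$ scans of $X$ and $O(1)$ problems of constant size. It therefore costs $O(\log n+|X|)$.

To bound the sum of the $|X|$, put $n(q,s)=|S\cap B(q,s)|$ and let $q\in X$. The ball $B(q,\eta r)$ misses $Q^*$. It meets at most $C_d$ cells of scale $r$, where $C_d$ depends only on $d$, and none of them holds more samples than $Q^*$. Since $Q^*\subset B(q,24r)$,
$$n(q,24r)\ge(1+1/C_d)\,n(q,\eta r).$$
These inequalities multiply along scales whose successive ratios are at least $24/\eta$. So $q$ is scanned at $O(\log n)$ scales, and by $O(1)$ surveys at each. The queues cost $O(n)$ in total. Step 1 thus takes $O(n\log n)$ time.

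In step 2, each node that dies examines its parent and marks the highest node in each of $O(1)$ cells. Lower nodes are reached by repeating (D2). In steps 3–5, Lemmas 6 and 10 show that each sample interacts only with $O(1)$ vertices, stored at $O(1)$ frontier nodes that are found by cell queries. These steps also take $O(n\log n)$ time.

**Correctness.** We show that $\rho$ varies slowly and is $O(\varepsilon F)$ (Section 6), and that every sheet is densely sampled at scale $\rho$ (Section 7). The set $V$ is then locally uniform on $N$, and the weights make its stars agree.

## 4 Sheets and Planks

Fix $a\in M$. Two points $x,y$ of $\varphi^{-1}(B(a,F(a)/100))$ are *on the same sheet* if $\ell(x,y)\le2\|\bar x-\bar y\|$. This condition implies $\ell(x,y)\le F(a)/25$. By Lemma 1(i), it holds as soon as $\ell(x,y)\le2F(x)$. It is therefore an equivalence relation, and by (F3) it has at most $m$ classes, the *sheets at $a$*.

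The map $\varphi$ is injective on each sheet. We identify a sheet with its image when speaking of Euclidean distances or of the samples on it. A sample may lie on several sheets. The defining inequality does not involve $a$, so we use one name for overlapping sheets at nearby points.

Call the pair $(a,r)$, or a node with this anchor and scale, *small* if $r\le\tau F(a)$.

**LEMMA 2.** *Let $(a,r)$ be small, and let $\bar x,\bar y\in B(a,50r)$.*

*(i) If $x,y$ are on the same sheet, then $\operatorname{dist}(\bar y,T_x)\le C_0t$ and $\angle(T_x,T_y)\le C_0\alpha$.*

*(ii) Every point of $T_x\cap B(a,50r)$ is within $C_0t$ of the sheet of $x$.*

*(iii) If $x,y$ are on different sheets, then $\|\bar x-\bar y\|/r+\angle(T_x,T_y)\ge\alpha/(3\tau)$.*

*Proof.* We have $r/\lambda(a)\le\alpha$ and $\lambda(x)\ge0.9\lambda(a)$. So Lemma 1(ii) gives (i). It also gives (ii), by following the geodesic from $x$ in the direction of the given point. For (iii), use (F2) together with $r\le F(x)$ and
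$$F(x)/\lambda(x)=\min\{1,F(x)/R\}\ge0.9\min\{1,r/(\tau R)\}=0.9\,\alpha/\tau.\qquad∎$$

A *plank* of width $w$ in a $k$-flat $H$ is the region between two parallel $(k-1)$-flats at distance $w$. We use two elementary facts.

- (P1) If $\angle(L,H)=\theta>0$, the points of $H$ within distance $s$ of $L$ lie in a plank of width $2s/\theta$. Indeed, some unit normal of $L$ has a projection of length $\theta$ onto the direction of $H$.
- (P2) Any $m$ planks of width at most $100\eta r$ cover at most half of a $k$-ball of radius at least $\gamma r$. Indeed, a plank of width $w$ covers at most a fraction $kw/s$ of a ball of radius $s$, and $\eta$ is small.

For each sheet $\Sigma$ meeting $B(a,30r)$, let $H_\Sigma$ be its tangent flat at some point in that ball. The *overlap* of two distinct sheets is the set of points of $B(a,20r)$ within $40At$ of both.

**LEMMA 3.** *If $(a,r)$ is small, the overlap of $\Sigma$ with another sheet $\Sigma'$ projects into a plank of width $\eta r$ in $H_\Sigma$.*

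*Proof.* If the overlap is nonempty, the two sheets have points within $80At$ of each other. By Lemma 2,
$$\angle(H_\Sigma,H_{\Sigma'})\ge\alpha/(3\tau)-O(A)\alpha\ge\alpha/(4\tau).$$
The projection of the overlap is within $O(A)t$ of $H_{\Sigma'}$. By (P1) it lies in a plank of width $O(A\tau)r\le\eta r$. ∎

## 5 Surveys

A flat $L$ *belongs to* a sheet $\Sigma$ at $(a,r)$ if each of $L\cap B(a,40r)$ and $\Sigma\cap B(a,40r)$ lies within $At$ of $\Sigma$ and $L$ respectively, and $\angle(L,T_x)\le A\alpha$ for all $x\in\Sigma$ with $\bar x\in B(a,40r)$. In that case, inside $B(a,20r)$, the slab of $L$ contains $\Sigma$ and lies within $2At$ of $\Sigma$.

**LEMMA 4.** *At a small node, the listed flats belong to distinct sheets.*

*Proof.* We use induction along the list. Let $L$ be listed because of $J$ points of $Y$. At least $J/m$ of them lie on one sheet $\Sigma$. No earlier flat belongs to $\Sigma$, since these points would then have been deleted. Their projections onto $H_\Sigma$ are $\eta r/2$-separated, lie in a ball of radius $11r$, and are within $2C_0t$ of $L$.

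Suppose $\angle(L,H_\Sigma)\ge4C_0\alpha/\eta$. By (P1) the projections lie in a plank of width $\eta r$. Their number is then at most $C_k\eta^{1-k}$, where $C_k$ depends only on $k$. This is less than $J/m$ for small $\eta$, a contradiction.

So $\angle(L,H_\Sigma)<4C_0\alpha/\eta$, and $L$ passes within $2C_0t$ of a point of $H_\Sigma\cap B(a,12r)$. By Lemma 2 and the choice of $A$, the flat $L$ belongs to $\Sigma$. ∎

We say that the node *lists* these sheets.

**LEMMA 5.** *A small node with $r\ge\kappa\varepsilon F(a)$ passes.*

*Proof.* Here $\varepsilon F(a)\le\eta r/4$. So every point of $B(a,9r)$ that is within $At$ of a sheet is within $\eta r/2$ of a sample on that sheet.

Suppose that a sheet $\Sigma$ meeting $B(a,5r)$ is not listed. Then fewer than $m$ flats were listed, and the loop stopped because no suitable flat existed. A sample on $\Sigma\cap B(a,10r)$ that is missing from the final $U$ lies in $B(a^*,3\eta r)$ or in the overlap of $\Sigma$ with a listed sheet. By Lemma 3, all such samples project into at most $m$ planks of width $6\eta r$ in $H_\Sigma$.

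Widen these planks by $\eta r$ on each side, and take a $k$-ball of radius $r$ in $H_\Sigma\cap B(a,7r)$. By (P2), at least half of it is uncovered. Every uncovered point is within $\eta r/2$ of $U$, hence within $2\eta r$ of $Y$. Comparing volumes gives $|Y|\ge(2\eta)^{-k}/2$. Some sheet $\Sigma'$ then holds $J$ points of $Y$, and $H_{\Sigma'}$ is within $C_0t$ of them. This contradicts the stopping of the loop.

So every sample in $B(a,5r)$ lies in a listed slab, which gives (a). For (b), let $L$ belong to $\Sigma$ and let $z\in L\cap B(a,5r)$. Take $z'\in L$ at distance $10\eta r$ from $z$. Each of $z,z'$ has a sample on $\Sigma$ within $\eta r$. One of these two samples lies outside $B(a^*,3\eta r)$, hence in $X$, and it lies in the slab of $L$. So $Z_L$ has a point within $12\eta r$ of $z$. The survey is successful, and the queue is emptied because all its samples lie in listed slabs. ∎

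## 6 Scale Function

**LEMMA 6.** *For all samples $p$ and $q$:*

*(i) $Q(p)$ exists and passes, and $\rho(p)\le4\kappa\varepsilon F(p)$. In particular, all non-leaf ancestors of $p$ up to $Q(p)$ are small.*

*(ii) If $\|p-q\|\le99\max\{\rho(p),\rho(q)\}$, then $\rho(p)/2\le\rho(q)\le2\rho(p)$.*

*Proof.* Let $r_p$ be the power of two in $(2\kappa\varepsilon F(p),\,4\kappa\varepsilon F(p)]$, and let $Q_p$ be the cell of that scale containing $p$. Follow a geodesic of length $r_p$ from a preimage of $p$. Its endpoint has a sample within $\eta r_p$. By Lemma 1(i) and (T), $Q_p$ is a node.

We show by induction on the rules that every dead non-leaf node satisfies
$$r<\kappa\varepsilon F(a).\tag{1}$$

Suppose a node dies by (D1), and let $p$ be a sample in its dead child. The child is a leaf or, by (1) and the Lipschitz condition, has scale below $2\kappa\varepsilon F(p)$. So the child is a proper descendant of $Q_p$. The node itself therefore has scale at most $r_p$, and is small. It does not pass, so Lemma 5 gives (1).

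Suppose a node dies by (D2), because of a dead node with anchor $a'$ and scale $r'$. Then $\|a-a'\|\le201r'$, so
$$\kappa\varepsilon F(a)>r'-21\kappa\varepsilon r'\ge r'/2\ge r.$$

This proves (1). Hence $Q_p$ is not dead, and $\rho(p)\le r_p$. The node $Q(p)$ has a dead child, so it passes by (D1).

For (ii), assume $r=\rho(p)\ge\rho(q)$. The anchor of $Q(p)$ lies in a listed slab by (a). Then (b) gives a sample whose distance from $p$ is within $14\eta r$ of $r/2$. By (T), the cell of scale $r/2$ containing $p$ is a node, and it is dead by the definition of $Q(p)$. By (D2), every ancestor of $q$ of scale at most $r/4$ is dead. So $\rho(q)\ge r/2$. ∎

## 7 Sheet Detection

A sample $p$ is *clean* if only one sheet meets $B(p,8At(\rho(p)))$.

**LEMMA 7.** *Let $Q$ be a frontier node with anchor $a$ and scale $r$, and let $\Sigma$ be a sheet.*

*(i) If $Q$ lists $\Sigma$, every point of $\Sigma\cap B(a,4r)$ is within $2\gamma r$ of a clean sample on $\Sigma$.*

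*(ii) If $\Sigma$ has two clean samples in $B(a,5r)$ more than $6\eta r$ apart, then $Q$ lists $\Sigma$.*

*(iii) Suppose $Q$ lists $\Sigma$, and $Q'$ is a frontier node with anchor $a'$ and scale $r'$. If $\Sigma$ meets $B(a,2r)\cap B(a',r')$, then $Q'$ lists $\Sigma$.*

*Proof.* By Lemma 6, all samples in $B(a,90r)$ have scale between $r/2$ and $2r$.

(i) Let $L$ be the flat of $\Sigma$. Widen the planks of Lemma 3 by $14\eta r$ on each side. By (P2), there is an uncovered point $z\in H_\Sigma$ within $\gamma r$ of the projection of the given point. Since $z$ is within $\eta r$ of $L$, test (b) gives a sample $q$ in the slab of $L$ with $\|q-z\|\le13\eta r$.

The sample $q$ is within $2At$ of $\Sigma$ and lies in no overlap of $\Sigma$. It is therefore more than $40At$ from every other sheet. So it lies on $\Sigma$, and it is clean because $8At(2r)\le32At$. Its distance from the given point is at most $C_0t+\gamma r+13\eta r\le2\gamma r$.

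(ii) One of the two samples, say $p$, lies in $X$. By (a) it lies in a listed slab. So it is within $2At\le8At(\rho(p))$ of a listed sheet. Since $p$ is clean, that sheet is $\Sigma$.

(iii) Lemma 6 gives $r/2\le r'\le2r$. Take a geodesic of length $r/2$ from a point of $\Sigma$ in both balls, and apply (i) at its two ends. This gives two clean samples in $B(a',3r')$ at least $r/3$ apart. Now apply (ii) to $Q'$. ∎

Let $G$ be the set of $x\in N$ for which some frontier node with $\bar x\in B(a,r)$ lists the sheet of $x$. Lemma 7 lets us spread membership in $G$ along $N$. The queues provide a starting point.

**LEMMA 8.** *$G$ meets every component of $N$.*

*Proof.* Take a point $x_1$ in the component, and let $\Sigma$ be its sheet. Put $s=5\kappa\varepsilon F(x_1)$ and $r_1=s/\eta$. The pair $(\bar x_1,r_1)$ is small, and every sample in $B(\bar x_1,20r_1)$ has $\rho\le s$.

Apply Lemma 3 to this pair, widen the planks by $30s$ on each side, and use (P2) and Lemma 2(ii). We obtain $x_0\in\Sigma$ with $\bar x_0\in B(\bar x_1,2r_1)$ such that
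$$\text{no point of }B(\bar x_0,20s)\text{ is within }40At(r_1)\text{ of both }\Sigma\text{ and another sheet.}\tag{2}$$
In particular, all samples on $\Sigma$ in this ball are clean.

Let $x\in\Sigma$ with $\|\bar x-\bar x_0\|\le s$, and let $p$ be the sample on $\Sigma$ nearest to $\bar x$. The sampling condition gives $\|p-\bar x\|\le s$. We claim that
$$\|p-\bar x\|\le20\eta\,\rho(p).\tag{3}$$

Since $Q(p)$ passes, $p$ was settled at a small node of some scale $r_0\le\rho(p)$. The survey of that node was successful, and $p$ lies in the slab of one of its flats $L$. By (2), $L$ belongs to $\Sigma$.

If (3) fails, let $z$ be the point of the segment $p\bar x$ at distance $20\eta r_0$ from $p$. By Lemma 1, the segment makes an angle $O(\tau)$ with the tangent flat of $\Sigma$ at $p$. So $z$ is within $O(A\tau)r_0\le\eta r_0$ of $L$. By (b), the slab of $L$ contains a sample $q$ with $\|q-z\|\le13\eta r_0$. This sample is nearer to $\bar x$ than $p$ is, and by (2) it lies on $\Sigma$. This contradiction proves (3).

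Apply (3) at $x_0$ to get a sample $p_0$, and put $r=\rho(p_0)$. Apply it again at the end of a geodesic of length $r/2$ from $x_0$ to get a sample $p_1$. By Lemma 6, $\rho(p_1)\le2r$. So $p_0$ and $p_1$ are clean, and their distance is between $r/3$ and $r$. By Lemma 7(ii), $Q(p_0)$ lists $\Sigma$. Hence $x_0\in G$. ∎

**LEMMA 9.** *Every frontier node lists all sheets that meet $B(a,r)$. Every $x\in N$ has a clean sample $q$ on its sheet with $\|q-\bar x\|\le4\gamma\rho(q)$.*

*Proof.* Let $x\in G$ because of a frontier node of scale $r$, and let $\ell(x,x')\le r$. By Lemma 7(i), there is a clean sample $q$ within $2\gamma r$ of $\bar x'$. Since $\rho(q)\ge r/2$, Lemma 7(iii) applies to $Q(q)$ and gives $x'\in G$. There are finitely many frontier nodes, so $G$ is a union of components. By Lemma 8, $G=N$. The two statements now follow from parts (iii) and (i) of Lemma 7. ∎

## 8 Vertex Selection

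**LEMMA 10.**

*(i) Clean samples are usable. A usable sample $p$ has a single preimage, and $L_p$ belongs to its sheet.*

*(ii) Let $p,q$ be usable, with $\|p-q\|\le r=\rho(p)$. They are on the same sheet if and only if $q$ lies in the slab of $L_p$ and $\angle(L_p,L_q)\le3A\alpha(r)$.*

*(iii) Distinct vertices $u,v$ on the same sheet satisfy $\|u-v\|\ge b\rho(u)$. Every $x\in N$ has a vertex $v$ on its sheet with $\|v-\bar x\|\le\rho(v)/1000$.*

*(iv) Under the hypotheses of Theorem 1.2(iv), $V=S$.*

*Proof.* (i) By Lemma 9, every sheet through $p$ is listed at $Q(p)$, and its slab contains $p$. So a usable sample lies on only one sheet. A clean sample lies in no second slab, since that would put a second sheet within $2At$ of it.

(ii) On a common sheet, $L_p$ and $L_q$ make angles at most $A\alpha$ and $2A\alpha$ with $T_q$, so both conditions hold. Conversely, the conditions give a point $x$ on the sheet of $p$ with $\|\bar x-q\|\le2At$ and $\angle(T_x,T_q)\le6A\alpha$. Since $8A<1/(3\tau)$, Lemma 2(iii) puts $x$ and $q$ on the same sheet.

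(iii) The separation holds by construction. The sample $q$ of Lemma 9 is usable. So it is within $2b\rho(v)$ of a vertex $v$ on its sheet, and $\rho(q)\le2\rho(v)$. Finally, $8\gamma+2b\le1/1000$.

(iv) If $F$ is strict, the other sheets are at distance at least $F(p)^2/(2\lambda(p))\ge t(\rho(p))/(2\tau^2)$ from a sample $p$. So every sample is clean. Two samples on the same sheet satisfy $\|p-q\|\ge\beta\varepsilon F(p)/2\ge b\rho(p)$, and likewise with $\rho(q)$. So none is discarded. ∎

## 9 Weight Assignment

**LEMMA 11.** *In constant time per vertex one can choose weights $0\le w_u\le(b\rho(u)/4)^2$ with the following property. Let $v\in V$, $r=\rho(v)$ and $z\in B(v,r)$. If the powers at $z$ of the points of $\sigma\subseteq V_v$ differ by at most $\mu r^2$, then $|\sigma|\le k+1$ and*
$$\Big\|\sum_{u\in\sigma}c_uu\Big\|\ge\frac{\mu r}2\sum_{u\in\sigma}|c_u|\quad\text{whenever }\sum_{u\in\sigma}c_u=0.\tag{4}$$

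*Proof.* A *group* is a subset of some $V_v$ with between $2$ and $k+2$ elements. By Lemmas 6 and 10 and packing in a tangent flat, each vertex is in at most $\Delta=\Delta(k,b)$ groups.

For a group $\sigma$, put $r_\sigma=\min_{u\in\sigma}\rho(u)$. Call $\sigma$ *thin* if $\|\sum c_uu\|\le\mu r_\sigma$ for some $c$ with $\sum c_u=0$ and $\sum|c_u|=1$. For each thin group, fix such a $c$ and a point $u_0\in\sigma$. Its *bad event* is
$$\Big|\sum_{u\in\sigma}c_u\big(\|u-u_0\|^2-w_u\big)\Big|\le12\mu r_\sigma^2 .$$

Fix an integer $I>(2\Delta)^{k+2}$, and take $\mu<b^2/(400I(k+2))$. Draw each $w_u$ independently and uniformly from the values $(i/I)(b\rho(u)/4)^2$, $1\le i\le I$. Some $|c_u|$ is at least $1/(k+2)$, and one step in that weight changes the sum by more than $24\mu r_\sigma^2$. So each bad event has probability at most $1/I$.

Now fix the weights one at a time, by the method of conditional probabilities. By Markov's inequality and a union bound, some value of $w_u$ multiplies the conditional probability of each event involving $u$ by at most $2\Delta$. Such a value is found by enumeration. At the end, each bad event has conditional probability at most $(2\Delta)^{k+2}/I<1$, so none occurs.

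Let $\sigma\subseteq V_v$ be a thin group. Since $\|z-u_0\|\le2r\le4r_\sigma$,
$$\Big|\sum c_u\pi_u(z)\Big|=\Big|\sum c_u\big(\|u-u_0\|^2-w_u\big)-2(z-u_0)\cdot\sum c_uu\Big|>4\mu r_\sigma^2\ge\mu r^2 .$$
So a set whose powers at $z$ differ by at most $\mu r^2$ contains no thin group. Any $k+2$ points of $V_v$ form a thin group: their projections onto $T_v$ are affinely dependent, and projection moves each by at most $C_0t\le\mu r/2$. Both claims follow. ∎

## 10 Algorithm Output

In this section $v\in V$, $r=\rho(v)$ and $\xi=A\tau$. A *chart at $v$* is a $k$-flat $L$ with $\operatorname{dist}(v,L)\le\xi r$ and $\angle(L,T_v)\le\xi$. The flat $L_v$ is a chart at $v$. So is $T_x$ for any $x$ on the sheet of $v$ with $\|\bar x-v\|\le r$. Inside $B(v,2r)$, a chart and the sheet are within $O(\xi)r$ of each other.

Let $\mathcal D(L,v)$ be the dual subdivision of $V_v$ in $L$. We name its faces by their points in $V_v$.

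**LEMMA 12.** *Let $L$ be a chart at $v$, and let $z\in B(v,r/2)$.*

*(i) Every vertex $u$ outside $B(v,r)$ has $\pi_u(z)\ge r^2/5$.*

*(ii) If $z\in L$, the points of $V_v$ of least power at $z$ lie within $r/400$ of $z$.*

*(iii) Each $u\in V_v\cap B(v,r/4)$ is an interior vertex of $\mathcal D(L,v)$, and its power cell lies in $B(u,r/400)$. Each $k$-face $\sigma$ at $u$ has $k+1$ points, has diameter at most $r/200$, and satisfies (4). At the point dual to $\sigma$, the powers of the other points of $V_v$ exceed the minimum by more than $\mu r^2$.*

*Proof.* (i) Lemma 6(ii) gives $\rho(u)\le2\|u-v\|$. Also $\|z-u\|\ge\|u-v\|/2$. So $\pi_u(z)\ge(1-b^2)\|u-v\|^2/4$.

(ii) By Lemmas 6 and 10(iii), $V_v$ has a point within $r/500+O(\xi)r$ of $z$. All weights in $V_v$ are at most $(br/2)^2$, so the claim follows.

(iii) At the projection of $u$ onto $L$, the power of $u$ is at most $O(\xi^2)r^2$. The power there of any other $u'\in V_v$ is at least $(b\rho(u'))^2/2$. So the cell of $u$ contains a neighborhood of this projection. The cell is convex, so (ii) confines it to $B(u,r/400)$. The rest follows from (ii) and Lemma 11, applied at the vertices of the cell. ∎

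**LEMMA 13.** *Let $\sigma$ be a $k$-face as in Lemma 12(iii), dual to $z\in L$. Let $\Phi:L\cap B(z,r/100)\to\mathbb R^d$ be continuous and move points by $O(\xi)r$. Then at some point $z'$ in the image of $\Phi$, the points of $\sigma$ have equal power. This power is smaller than that of all other points of $V_v$ and of all vertices outside $B(v,r)$.*

*Proof.* Write $\sigma=\{u_0,\dots,u_k\}$ and $E(y)=(\pi_{u_i}(y)-\pi_{u_0}(y))_{i=1}^k$. The map $E$ is affine with Lipschitz constant $O(r)$, and $E(z)=0$. The projection of $\sigma$ onto $L$ satisfies (4) with $\mu r/4$ in place of $\mu r/2$. So $E|_L$ has an inverse with Lipschitz constant at most $2/(\mu r)$.

The map $y\mapsto(E|_L)^{-1}\big(E(y)-E(\Phi(y))\big)$ therefore takes values within $O(\xi/\mu)r$ of $z$. By Brouwer's theorem it has a fixed point $y$. Then $z'=\Phi(y)$ satisfies $E(z')=0$. Moving from $z$ to $z'$ changes the powers of $V_v$ by $O(\xi/\mu)r^2<\mu r^2/2$. Lemma 12 now gives the inequalities. ∎

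**LEMMA 14.** *Let $L$ be a chart at $v$, and let $u\in V_v\cap B(v,r/4)$. The $k$-simplices of $K$ at $u$ are exactly the $k$-faces of $\mathcal D(L,v)$ at $u$. Moreover $K=\operatorname{Del}_N\widehat V$, and if $m=1$ then $K=\operatorname{Del}_M\widehat V$.*

*Proof.* Let $L'$ be a chart at a vertex $v'$ with $u\in V_{v'}\cap B(v',\rho(v')/4)$. The two scales are within a factor $2$, and near $u$ both charts are within $O(\xi)r$ of $T_u$. A $k$-face $\sigma$ of $\mathcal D(L,v)$ at $u$ is contained in $V_{v'}$. Every point of $V_{v'}$ is in $V_v$ or outside $B(v,r)$. So Lemma 13, with $\Phi$ the projection onto $L'$, shows that $\sigma$ is a $k$-face of $\mathcal D(L',v')$. By symmetry, the two subdivisions have the same $k$-faces at $u$.

Taking $(L',v')=(L_u,u)$ shows that these faces are in $K$. Conversely, a $k$-simplex of $K$ at $u$ was produced by one of its vertices $v'$. Then $\|u-v'\|\le\rho(v')/200$, and we may take $L'=L_{v'}$. This proves the first statement.

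Let $\sigma$ be a $k$-simplex of $K$ with vertex $v$. Lemma 13, with $L=T_v$ and $\Phi(y)=\varphi(\exp_v(y-v))$, shows that $\sigma\in\operatorname{Del}_N\widehat V$. Conversely, given $x\in N$, take $v$ as in Lemma 10(iii). By Lemma 12, the vertices of least power at $\bar x$ among those with $\ell(u,x)<F(x)$ form a face of $\mathcal D(T_x,v)$ inside $B(v,r/4)$. This face is in $K$.

If $m=1$, every vertex is in $V_v$ or outside $B(v,r)$. The same two arguments then apply to $\operatorname{Del}_M\widehat V$. ∎

## 11 Homeomorphism and Approximation

By Lemmas 12 and 14, each vertex star of $K$ is the star of an interior vertex of a Euclidean triangulation. So $K$ is a combinatorial $k$-manifold.

Let $\Gamma\subset N\times|K|$ consist of the pairs $(x,y)$ such that $\psi(y)-\bar x\perp T_x$ and $y$ lies in a simplex having a vertex $u$ with $\ell(u,x)\le\rho(u)/20$.

**LEMMA 15.** *$\Gamma$ is the graph of a homeomorphism $\chi:N\to|K|$.*

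*Proof.* The set $\Gamma$ is closed and both spaces are compact. So it suffices to show that every $x$ and every $y$ occurs in exactly one pair.

Fix $x$, take $v$ as in Lemma 10(iii), and put $r=\rho(v)$. Let $K_x$ be the union of the closed stars of the vertices in $V_v\cap B(v,r/4)$. By Lemma 14 it is a subcomplex of $\mathcal D(T_x,v)$. So $\psi$, followed by projection onto $T_x$, is injective on $|K_x|$. If $(x,y)\in\Gamma$, the vertex $u$ in the definition lies in $V_v\cap B(v,r/4)$ by Lemma 6. Thus $y\in|K_x|$, and there is at most one such $y$.

For existence, consider the segment from the projection of $v$ to $\bar x$. It has length at most $r/1000$, and it starts in the projection of $|K_x|$, which is closed. A simplex of $K_x$ whose projection meets the segment has all its vertices in $B(v,r/4)$. Their open stars are open in $T_x$. So the covered part of the segment is also open, and $\bar x$ is covered. The vertices $u$ of a simplex covering $\bar x$ satisfy $\ell(u,x)\le r/100+O(\xi)r\le\rho(u)/20$, as required.

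Now fix $y$, in a simplex with a vertex $u$. Then $\|\psi(y)-u\|\le\rho(u)/200$. Minimize $\|\bar x-\psi(y)\|$ subject to $\ell(u,x)\le\rho(u)/20$. By Lemma 1(i), the minimum is attained in the interior of this intrinsic ball. So $(x,y)\in\Gamma$.

If also $(x',y)\in\Gamma$, the two simplices involved share a vertex. Hence $\ell(x,x')$, $\|\psi(y)-\bar x\|$ and $\|\psi(y)-\bar x'\|$ are all at most $\rho(u)$. Lemma 1(iii) gives $x=x'$. ∎

*Proof of Theorem 1.2.* The running time was bounded in Section 3, and Lemma 14 identifies $K$. Part (i) has just been proved, and part (iv) is Lemma 10(iv).

For (ii), take $v$ and $r=O(\varepsilon F(x))$ as above. A $k$-simplex $\sigma$ containing $\chi(x)$ lies in $V_v$ and satisfies (4). By Lemma 1(ii), its vertices are within $O(r^2/\lambda(x))$ of $T_x$. The same bound then holds for the normal vector $\nu(x)=\psi(\chi(x))-\bar x$. By (4), a unit vector parallel to $\sigma$ has the form $\sum c_uu$ with $\sum c_u=0$ and $\sum|c_u|\le2/(\mu r)$. Its normal component is therefore $O(r/\lambda(x))$.

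For (iii), Lemma 1(iii) shows that $\varphi+s\nu$ is locally injective for $0\le s\le1$. Now let $F$ be strict, and consider the closed normal disks of radius $h(x)=F(x)^2/(5\lambda(x))$. If the disks at $x$ and $x'$ meet and $h(x)\ge h(x')$, then $\|\bar x-\bar x'\|\le2h(x)$. Strictness gives $\ell(x,x')<F(x)$, and Lemma 1(iii) gives $x=x'$. So the disks form an embedded tubular neighborhood.

By (ii), $\|\nu\|\le h/2$. Hence
$$\bar x+e\ \longmapsto\ \bar x+e+s\Big(1-\frac{\|e\|}{h(x)}\Big)\nu(x)$$
is a homeomorphism of each disk that fixes its boundary. Extended by the identity, these maps form the required ambient isotopy. ∎

## 12 Special Cases

*Proof of Theorem 1.1.* We check that $F=f/10$ is a strict feature function of type $(1,0)$. The function $f$ is 1-Lipschitz and the curvature at $x$ is at most $1/f(x)$, so (F1) holds.

We use Federer's estimate [15, Theorem 4.8(8)]. Consider points within distance $s$ of $M$ that have unique nearest points, at which $f\ge s'>s$. On these points, the nearest-point map has Lipschitz constant $s'/(s'-s)$. If $p,q\in M$ and $\|p-q\|\le f(p)/10$, this applies to the segment $pq$ with $s=f(p)/20$ and $s'=0.85f(p)$. It gives $\ell(p,q)\le1.1\|p-q\|$.

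This inequality implies the strict form of (F2), and (F3) with $m=1$. It also shows that an $\varepsilon$-sample in the sense of [3] is an $11\varepsilon$-sample for $F$. Now apply Theorem 1.2 with $\beta=1$, together with Lemma 14. ∎

For an $(\varepsilon,\delta)$-sample, taking $\beta\le\delta/(2\varepsilon)$ instead gives $V=S$.

*Proof of Corollary 1.3.* Here $\lambda=R$, so (F1) holds. The proof of Lemma 1(i) gives $\|\bar x-\bar y\|\ge\frac34\ell(x,y)$ for pairs that are not remote. This gives the strict form of (F2) for such pairs. For remote pairs, one of the two terms in (F2) is at least $\sqrt{g/R}=F/R$. Finally, among $m+1$ points with images in a ball of radius $F/4$, two are not remote. Their intrinsic distance is at most $2F/3$, which gives (F3). ∎

## 13 Lower Bounds

The dimension must be given once sparsity is dropped. Indeed, take an $\varepsilon$-sample of a connected surface and draw a simple closed curve on the surface through it. Adding enough points of the curve gives an $\varepsilon$-sample of both. The other restrictions are also needed.

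**THEOREM 13.1.** *Fix $k$.*

*(i) There is a constant $C$ such that, for all small $g$, one set is a $C$-sample both of two $k$-spheres at distance $g$ and of a single smoothly embedded $k$-sphere. In both cases the feature function is $F\equiv\sqrt g$, which is strict and of type $(2,1)$.*

*(ii) Theorem 1.2 fails for $m=2$ if $R$ is withheld from the algorithm.*

*(iii) Any threshold $\varepsilon_0$ for which Theorem 1.2 holds is $O(1/m)$.*

*Proof.* Let $g/h$ and $h$ be small. Let $M_1\subset\mathbb R^{k+1}$ consist of the concentric spheres of radii $2$ and $2+g$. Take a maximal $h$-separated set $P$ on the inner sphere. For each $p\in P$, choose a point of the inner sphere at distance $h/2$ from $p$, and push it radially to the outer sphere. Let $S$ consist of these points and $P$.

Let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ beyond $1/4$. Let $M_2$ be the radial graph, over the inner sphere, of the function
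$$x\mapsto2+g-g\sum_{p\in P}\zeta(\|x-p\|/h).$$
The set $S$ lies on both manifolds and is $O(h)$-dense in both. The curvature of $M_2$ is at most $1/2+O(g/h^2)$. Within any component of either manifold, Euclidean distance is at least $0.6$ times intrinsic distance.

For (i), take $h=C'\sqrt g$ with $C'$ large. Both manifolds then have curvature at most $1$, and $\sqrt g$ is a strict feature function of type $(2,1)$ for both.

For (ii), take $g=h^{3/2}$. Then $S$ is an $O(h^{1/4})$-sample of $M_1$ for the function $\sqrt g$, of type $(2,1)$. It is also an $O(h^{1/2})$-sample of $M_2$ for the function $c\sqrt h$, which is of type $(2,0)$ when $c$ is a small constant. For small $h$ both parameters are below $\varepsilon_0$, but the manifolds are not homeomorphic.

For (iii), take the product of $k+1$ unit circles in $\mathbb R^{2k+2}$. Let $S$ be the grid with $2j$ equally spaced values of the second angle and $j$ values of each other angle. Fixing the first angle at its grid values gives $j$ disjoint $k$-tori through $S$. Fixing the second gives $2j$ such tori. In both families the curvature is at most $1$, and distinct tori are at least $2/j$ apart. So $j^{-1/2}$ is a strict feature function of type $(O(\sqrt j),1)$ for both, and $S$ is an $O(j^{-1/2})$-sample of both. Take $j$ to be a small constant times $m^2$. ∎

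It remains open whether an arbitrary $\varepsilon$-sample always has a triangulation with these guarantees in which every sample is a vertex.
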